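# Local convergence for a multi-point family of super-Halley methods in a Banach space: the critical growth of the second derivative under a radial condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George proved local convergence of a multi-point family of super-Halley methods when $F''$ is bounded and $F'(x^*)$ is invertible. We give a theorem, with an explicit radius, that contains theirs and allows $F''$ to be unbounded near the solution $x^*$. When $F'$ satisfies a radial Hölder condition, and the weight operator of the method is bounded and commutes with its argument, we determine the critical power growth of $F''$, both the exponent and the constant. Below it the method converges locally, and above it periodic orbits can accumulate at $x^*$. For zero weight, a nonzero parameter $\delta$ and a radially Lipschitz $F'$, the critical growth is $\|x-x^*\|^{-17/8}$. For polynomial weights we also give a convergence criterion at solutions where $F'$ vanishes or does not exist. There $F'$ must be invertible away from $x^*$ and satisfy a comparison bound and an approximate Euler identity, and $F''$ must satisfy a corresponding growth bound.

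2020 *Mathematics Subject Classification*: 65J15, 65H10, 47J25.

*Key words and phrases*: super-Halley method, Banach space, local convergence, unbounded second derivative, radial Hölder condition, singular solution.

## 1. Introduction

Let $X,Y$ be real Banach spaces, $D\subseteq X$ and $F:D\to Y$. We consider the iterative approximation of a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

A local convergence theorem uses information about $F$ near $x^*$ to produce a ball of successful starting points. For a method that evaluates $F''$, this information usually includes a bound on $F''$. We ask how much of that bound is needed.

The family of Wang, Kou and Shi [13] is defined for $n=0,1,2,\dots$ by

$$\begin{aligned}
y_n&=x_n-u_n,\qquad u_n=F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-\tfrac13u_n,\\
v_n&=y_n-A_nu_n,\\
x_{n+1}&=v_n-B_nF'(x_n)^{-1}F(v_n),
\end{aligned}\tag{1.2}$$

where

$$\begin{aligned}
K_n&=F'(x_n)^{-1}F''(z_n)u_n, & A_n&=\tfrac12K_n+\tfrac12K_n^2+K_n^\theta P(K_n),\\
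W_n&=F'(x_n)^{-1}F''(z_n)(x_n-v_n), & B_n&=I+W_n+\delta W_n^2 .
\end{aligned}$$

Here $\theta$ is a positive integer, $\delta$ is real, and the weight $P$ takes values in $L(X)$. We write $K_n=K(x_n)$, and we stop the iteration if it reaches $x^*$.

The semilocal analysis in [13] uses a Hölder continuous third derivative. Argyros and George [1, Theorem 2.1] obtained a convergence ball and a linear error estimate under the following conditions $(\mathcal A)$, imposed for $x\in D$ with $t=\|x-x^*\|$:

- $(\mathcal A_1)$ $F(x^*)=0$ and $F'(x^*)^{-1}\in L(Y,X)$;
- $(\mathcal A_2)$ $\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0t$;
- $(\mathcal A_3)$ $\|F'(x^*)^{-1}(F(x)-F'(x)(x-x^*))\|\le Lt^2/2$;
- $(\mathcal A_4)$ $\|F'(x^*)^{-1}F'(x)\|\le M<3/2$;
- $(\mathcal A_5)$ $\|F'(x^*)^{-1}F''(x)\|\le N$;
- $(\mathcal A_6)$ $\|P(K(x))\|\le\alpha$.

Related multi-point methods are studied in [2]–[5] under hypotheses on at most two derivatives, including $\omega$-continuity conditions and restricted domains. To our knowledge, earlier work neither determines how fast $F''$ may grow for (1.2) nor dispenses with $(\mathcal A_1)$.

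Newton's method needs much less. It converges under the radial conditions of Wang [12] and Ferreira [6], which compare values of $F'$ only along rays issuing from $x^*$. It also has a theory at singular solutions [8] and at nonsmooth ones [10].

To see what $(\mathcal A_5)$ excludes, consider on $\mathbb R^2$ the map

$$F(\xi,\eta)=\Big(\xi+\eta^2,\ \eta+\xi\sqrt{\eta^2+\xi^6}\Big),\qquad x^*=0. \tag{1.3}$$

Its derivative is radially Lipschitz, but $\|F''\|$ grows like $t^{-2}$ on the $\xi$-axis. The usual estimate of $K_n$ by a product of norms therefore tends to infinity. We shall see that (1.2) nevertheless converges at least quadratically from a full ball. The reason is that $u_n$ is almost parallel to $z_n-x^*$, and a radial condition controls $F''(z_n)$ in exactly that direction.

We prove three theorems.

- Theorem 2.1 gives an explicit radius with no restriction on $M$ and with $F''$ possibly unbounded. Under $(\mathcal A)$ it gives cubic convergence and, if $D$ permits, a larger ball than [1].
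- Theorem 2.3 is the main result. It assumes $(\mathcal A_1)$, $(\mathcal A_6)$, a commuting weight, a radial Hölder condition and $\|F'(x^*)^{-1}F''(x)\|\le Nt^{-\beta}$. For every pair $(\beta,N)$ except one, it decides whether these conditions guarantee local convergence. It also gives the exact worst-case order for all subcritical $\beta>1$.
- Theorem 2.4 treats polynomial weights. It replaces $(\mathcal A_1)$ by conditions on the punctured ball, where $F'$ must be invertible, and so covers certain multiple and nonsmooth zeros.

Section 2 contains these theorems and their proofs. Examples follow in Section 3.

## 2. Local convergence analysis

We write $U(x,s)$ for the open ball with center $x$ and radius $s$. Derivatives are Fréchet derivatives, so $F''(x)$ is symmetric. Given $\alpha\ge0$, let $q\ge2$ be the degree and $a_q>0$ the leading coefficient of

$$a(s)=\tfrac12s+\tfrac12s^2+\alpha s^\theta .$$

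Set

$$(d,c_*)=\begin{cases}(3q+2,\ |\delta|a_q^3),&\delta\ne0,\\ (2q+1,\ a_q^2),&\delta=0.\end{cases}\tag{2.1}$$

We call $P$ *commuting* if $P(K)K=KP(K)$ whenever $P(K)$ is defined. Polynomials, rational functions and power series in $K$ have this property.

Let $R>0$ and $M\in[1,\infty]$. Let $\omega_0,\omega_1,\omega_2$ be continuous nondecreasing functions on $[0,\infty)$ that vanish at $0$. Let $\Lambda\ge0$ be continuous and nonincreasing on $(0,\infty)$; it may be unbounded. Put $\bar\omega_0(t)=\int_0^1\omega_0(st)\,ds$. For $t>0$ with $\omega_0(t)+\omega_1(t)<1$ define, omitting the argument $t$,

$$\begin{aligned}
g_1&=\frac{\omega_1}{1-\omega_0}, &
g_2&=\min\Big\{1+g_1,\ \frac M{1-\omega_0}\Big\},\\
h_1&=\frac{\omega_2}{1-\omega_0}, &
h_2&=\frac{t\,\Lambda((2-g_1)t/3)}{1-\omega_0},\\
g_3&=\min\{h_2g_2,\ \tfrac32(h_1+h_2g_1)\}, &
g_4&=\min\{g_2g_3,\ \tfrac34h_1(2+5g_1)+\tfrac94h_2g_1^2\}.
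\end{aligned}$$

If $P$ is not commuting, take $g_4=g_2g_3$ instead. Further, let

$$g_5=\big(\tfrac12+\tfrac12g_3+\alpha g_3^{\theta-1}\big)g_4,\qquad g_6=g_1+g_5,\qquad g_7=g_3+h_2g_5,$$

$$g=\Big[(1+g_7+|\delta|g_7^2)\,\frac{1+\bar\omega_0(g_6t)}{1-\omega_0}-1\Big]g_6 .$$

Let $r$ be the largest number in $[0,R]$ such that

$$\omega_0+\omega_1<1,\qquad g_6<1,\qquad g<1\qquad\text{on }(0,r). \tag{2.2}$$

**Theorem 2.1.** *Let $F$ be differentiable on $U(x^*,R)\subseteq D$ and twice differentiable on $U(x^*,R)\setminus\{x^*\}$, and let $(\mathcal A_1)$ hold. Suppose that, for $0<t=\|x-x^*\|<R$,*

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le\omega_0(t), \tag{2.3}$$

$$\|F'(x^*)^{-1}(F(x)-F'(x)(x-x^*))\|\le\omega_1(t)\,t, \tag{2.4}$$

$$\|F'(x^*)^{-1}F'(x)\|\le M\quad(\text{no condition if }M=\infty), \tag{2.5}$$

$$\|F'(x^*)^{-1}F''(x)(x-x^*)\|\le\omega_2(t), \tag{2.6}$$

$$\|F'(x^*)^{-1}F''(x)\|\le\Lambda(t), \tag{2.7}$$

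$$\|P(K(x))\|\le\alpha\quad\text{whenever }K(x)\text{ is defined}. \tag{2.8}$$

*(a) If $\|x_0-x^*\|<r$, then the sequence (1.2) is well defined, stays in $U(x^*,r)$ and converges to $x^*$. Moreover,*

$$\|x_{n+1}-x^*\|\le g(\|x_n-x^*\|)\,\|x_n-x^*\|. \tag{2.9}$$

*(b) Let $P$ be commuting and put $\omega=\max\{\omega_0,\omega_1,\omega_2\}$. Suppose that*

$$\lim_{t\to0}\omega(t)\kappa(t)^d=0,\qquad\text{where }\kappa(t)=t\,\omega(t)\Lambda(t/2). \tag{2.10}$$

*Then $r>0$, and $g=O\big(\omega\,(\omega+\kappa+\kappa^d)\big)$ as $t\to0$.*

*Proof.* The method does not change when $F$ is replaced by $F'(x^*)^{-1}F$. So we may assume that $x^*=0$ and $F'(0)=I$. Consider one step $x\mapsto x^+$ with $0<t=\|x\|<r$, and drop the index $n$.

By (2.3) and the Banach lemma, $\Gamma=F'(x)^{-1}$ exists and

$$\|\Gamma\|\le\frac1{1-\omega_0},\qquad\|\Gamma-I\|\le\frac{\omega_0}{1-\omega_0}.$$

Since $y=\Gamma(F'(x)x-F(x))$, we have $\|y\|\le g_1t$. From $u=x-y$ and $\|F(x)\|\le Mt$ we get $\|u\|\le g_2t$. The first two substeps give

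$$z=\tfrac13(2x+y),\qquad u=\tfrac32(z-y). \tag{2.11}$$

Hence $(2-g_1)t/3\le\|z\|<t$. The bilinear map $C=\Gamma F''(z)$ is therefore defined, and (2.6) and (2.7) yield

$$\|C(z,\cdot)\|\le h_1,\qquad\|C\|\le h_2/t .$$

By (2.11) and the symmetry of $C$,

$$K=C(u,\cdot)=\tfrac32C(z,\cdot)-\tfrac32C(y,\cdot),\qquad Ku=\tfrac34C(z,2x-5y)+\tfrac94C(y,y).$$

Thus $\|K\|\le g_3$ and $\|Ku\|\le g_4t$.

For commuting $P$ we have $Au=(\frac12I+\frac12K+K^{\theta-1}P(K))Ku$, so $\|Au\|\le g_5t$. Otherwise the same bound follows from $\|Au\|\le a(g_3)g_2t$. Consequently,

$$\|v\|\le g_6t<t,\qquad\|W\|=\|K+C(Au,\cdot)\|\le g_7 .$$

Condition (2.3) gives $\|F(v)-v\|\le\bar\omega_0(g_6t)\|v\|$, and so

$$\|\Gamma F(v)-v\|\le\frac{\omega_0+\bar\omega_0(g_6t)}{1-\omega_0}\,\|v\| .$$

As is usual for a step with a frozen derivative, we write

$$x^+=(I-B)v-B(\Gamma F(v)-v).$$

Since $\|B-I\|\le g_7+|\delta|g_7^2$, it follows that $\|x^+\|\le g(t)t<t$.

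By induction the sequence is well defined and satisfies (2.9). The norms $\|x_n\|$ decrease to a limit $t_\infty<r$. If $t_\infty>0$, the continuity of $g$ gives $t_\infty\le g(t_\infty)t_\infty<t_\infty$, which is impossible. This proves (a).

For (b), let $t\to0$. Then $g_1,h_1=O(\omega)$ and $h_2\omega=O(\kappa)$. Using the second entries in the definitions of $g_3$ and $g_4$, we find successively

$$g_3=O(\omega+\kappa),\qquad g_4=O(\omega(1+\kappa)),$$

$$g_5,\,g_6=O(\omega(1+\kappa)^q),\qquad g_7=O(\omega+\kappa(1+\kappa)^q).$$

Since $q<d$, (2.10) implies $g_6\to0$. Hence $g=O\big((\omega+g_7+|\delta|g_7^2)g_6\big)$. This is $O(\omega(\omega+\kappa))$ where $\kappa\le1$, and $O(\omega\kappa^d)$ where $\kappa\ge1$. In particular $g\to0$, so $r>0$. ∎

To show that the exponent $d$ in (2.10) is optimal, we work in the Euclidean plane. We identify it with $\mathbb C$, but all derivatives are real. For $z\neq0$ let

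$$\ell_z(w)=\operatorname{Im}(\bar zw)/|z|$$

be the component of $w$ orthogonal to $z$. The next lemma changes the second derivative across a ray by any prescribed amount, while hardly affecting the radial quantities.

**Lemma 2.2.** *Let $z\ne0$, $b\in\mathbb C$, $\varepsilon>0$, and let $S\subset\mathbb C$ be finite. There is a $C^\infty$ map $\psi:\mathbb C\to\mathbb C$, supported in $U(z,\varepsilon)$ and vanishing on $S$, such that*

$$\psi''(z)(w,w')=\ell_z(w)\ell_z(w')\,b$$

*and, for all $x$,*

$$|\psi(x)|+\|\psi'(x)\|+\|\psi''(x)x\|\le\varepsilon,\qquad\|\psi''(x)\|\le|b|+\varepsilon .$$

*Proof.* Use orthonormal coordinates $(\xi,\eta)$ in which $z=(|z|,0)$ and $\ell_z=d\eta$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $T\geq1$ let

$$f(s)=\tfrac12s^2\chi(T^{-1}\ln|s|),\qquad f(0)=0 .$$

Then $f$ is smooth and compactly supported, $f(s)=s^2/2$ on $[-1,1]$, and $|f''|\le1+O(1/T)$.

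Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $|z|$, and supported in a compact interval $J\subset(0,\infty)$. For $\tau>0$ put

$$\Psi(\xi,\eta)=|z|\tau^2\xi\,f\Big(\frac\eta{\tau\xi}\Big),\qquad\psi=\vartheta(\xi)\,\Psi\,b .$$

Differentiation gives

$$\Psi''=\frac{|z|}\xi\,f''\Big(\frac\eta{\tau\xi}\Big)\Big(d\eta-\frac\eta\xi\,d\xi\Big)^2 .$$

So $\Psi''(x)x=0$, and $\psi''(z)$ has the required value.

For fixed $T$ and $\vartheta$, and for $\xi\in J$, we have $\Psi=O(\tau^2)$ and $\Psi'=O(\tau)$ as $\tau\to0$. Also $\eta=O(\tau)$ on the support of $\psi$. Thus $\psi''=\vartheta\Psi''b+O(\tau)$. The bounds and the support condition follow on choosing $T$ large, $J$ short, and then $\tau$ small. Finally, $\psi$ vanishes on the line $\eta=0$, and for small $\tau$ its support misses the points of $S$ off that line. ∎

Fix $0<\gamma\le1$, $\beta\ge0$ and $L,N>0$. Call a pair $(F,P)$ *admissible* on $U(x^*,R)$ if the following hold: $F$ has the differentiability required in Theorem 2.1, $(\mathcal A_1)$ and (2.8) are satisfied, $P$ is commuting, and

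$$\|F'(x^*)^{-1}(F'(x)-F'(x^*+s(x-x^*)))\|\le L(1-s^\gamma)t^\gamma, \tag{2.12}$$

$$\|F'(x^*)^{-1}F''(x)\|\le Nt^{-\beta} \tag{2.13}$$

for $0<t=\|x-x^*\|<R$ and $0\le s\le1$. Condition (2.12) is the radial Hölder condition known from the theory of Newton's method [6, 12]. Its case $\gamma=1$ appears in [1, Remark 2.2]. Define

$$\beta_*=1+\gamma+\frac\gamma d,\qquad\lambda=\frac{3\gamma L}{2(1+\gamma)},\qquad N_*=\Big(\frac23\Big)^{\beta_*}\big(c_*\lambda^{d+1}\big)^{-1/d},$$

$$p=1+\gamma+\min\{\gamma,\ 1+\gamma-\beta,\ d(1+\gamma-\beta)\}.$$

Note that $p>1$ for $\beta<\beta_*$, and $p=1$ for $\beta=\beta_*$.

**Theorem 2.3.** *(a) Let $\beta<\beta_*$. There are $r_0,c>0$, depending only on $R,\gamma,\beta,L,N,\alpha,\theta,\delta$, with the following property. For every admissible pair and every $x_0\in U(x^*,r_0)$, the sequence (1.2) is well defined, converges to $x^*$, and satisfies*

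$$\|x_{n+1}-x^*\|\le c\,\|x_n-x^*\|^p .$$

*(b) Let $\beta=\beta_*$ and $N<N_*$. Then the same holds with $p=1$ and any prescribed $c\in((N/N_*)^d,1)$, where $r_0$ also depends on $c$.*

*(c) Let $\beta=\beta_*$ and $N>N_*$, or let $\beta>\beta_*$. There is an admissible pair on a disc in the Euclidean plane, with $P\equiv\alpha I$ and with $F$ of class $C^\infty$ off $x^*$, such that every neighborhood of $x^*$ contains an orbit of (1.2) of period four.*

*(d) Let $1<\beta<\beta_*$. There is an admissible pair on a disc in the Euclidean plane, with $P\equiv\alpha I$, for which (1.2) has a nonterminating orbit $x_n\to x^*$ satisfying*

$$\|x_{n+1}-x^*\|\ge c'\|x_n-x^*\|^p$$

*for some $c'>0$ and all $n$. Thus the order $p$ is exact.*

*Proof.* We first apply Theorem 2.1. Put $s=0$ in (2.12); next integrate (2.12) over $s$; finally divide it by $1-s$ and let $s\to1$. This gives (2.3), (2.4) and (2.6) with

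$$\omega_0=Lt^\gamma,\qquad\omega_1=\tfrac23\lambda t^\gamma,\qquad\omega_2=\gamma Lt^\gamma .$$

Take $M=\infty$ and $\Lambda=Nt^{-\beta}$. Then $\kappa$ is a constant multiple of $t^{1+\gamma-\beta}$, and (2.10) says that $\beta<\beta_*$. In that case $g=O(t^{p-1})$, which proves (a).

If $\beta=\beta_*$, then $\kappa_1=(3/2)^\beta N\lambda t^{1+\gamma-\beta}\to\infty$, and $\frac32h_2g_1\sim\lambda t^\gamma h_2\sim\kappa_1$. Up to factors $1+o(1)$, the definitions give

$$g_3\le\kappa_1,\qquad g_4\le\lambda t^\gamma\kappa_1,\qquad g_5,\,g_6\le a_q\lambda t^\gamma\kappa_1^q,\qquad g_7\le a_q\kappa_1^{q+1}.$$

Hence $g_6\to0$ and

$$g\le(1+o(1))\,c_*\lambda t^\gamma\kappa_1^d=(1+o(1))(N/N_*)^d .$$

This proves (b).

In the constructions, $x^*=0$ and $P\equiv\alpha I$, so that $A=a(K)$. Each map $F$ will be $C^1$, smooth off $0$, with $F(0)=0$ and $F'(0)=I$. For such a map it suffices to check that

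$$\|F''(w)w\|\le\gamma L|w|^\gamma,\qquad\|F''(w)\|\le N|w|^{-\beta}, \tag{2.14}$$

because the first inequality gives (2.12) on integration along a ray.

*Step 1: a trial step for $1+\gamma<\beta\le\beta_*$.* Fix $0<L'<L$, $0<\mu_0<N'<N$ and $\sigma_0>0$ with $N'\sqrt{1+\sigma_0^2}<N$. Put $\lambda'=\lambda L'/L$ and

$$F_0(x)=x+\frac{iL'}{1+\gamma}|x|^\gamma x .$$

The operator $F_0'(x)-I$ has norm $L'|x|^\gamma$ and is positively homogeneous of degree $\gamma$. Therefore

$$\|F_0''(x)x\|=\gamma L'|x|^\gamma,\qquad\|F_0''(x)\|=O(|x|^{\gamma-1})=o(|x|^{-\beta}). \tag{2.15}$$

For small $t=|x|>0$, compute $\Gamma,u,y,z$ from $F_0$, and let $\ell=\ell_z$. For $(\mu,\sigma)\in[\mu_0,N']\times[-\sigma_0,\sigma_0]$ set

$$E=(\sigma+i)z/|z|,\qquad b=-\mu|z|^{-\beta}F_0'(x)E .$$

By the *trial step* $x\mapsto x^+$ we mean a step of (1.2) for $F_0$ in which $F_0''(z)$ is replaced by $F_0''(z)+\ell(\cdot)\ell(\cdot)b$. We compute it as $t\to0$. All error terms are uniform in $\mu$, $\sigma$ and $\arg x$.

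We have

$$y=\Gamma(F_0'(x)x-F_0(x))=\tfrac23\lambda't^\gamma(i+o(1))x .$$

By (2.11), $z=(\frac23+o(1))x$ and $\ell(u)=-\frac32\ell(y)\sim-\lambda't^{1+\gamma}$. Put

$$\kappa_2=-\mu|z|^{-\beta}\ell(u)\sim(3/2)^\beta\mu\lambda't^{1+\gamma-\beta}\to\infty .$$

Let $\Pi w=\ell(w)E$. This is a projection, because $\ell(E)=1$. The bilinear map used in the trial step is

$$C=\frac{\kappa_2}{\ell(u)}\,\ell(\cdot)\ell(\cdot)E+O(t^{\gamma-1}).$$

We obtain in turn

$$\begin{aligned}
K&=\kappa_2\Pi+O(t^\gamma), & Ku&=\kappa_2\ell(u)(E+o(1)),\\
Au&=a_q\kappa_2^q\ell(u)(E+o(1)), & v&=-a_q\kappa_2^q\ell(u)(E+o(1)),
\end{aligned}$$

$$W=K+C(Au,\cdot)=a_q\kappa_2^{q+1}(\Pi+o(1)).$$

Since $t^\gamma\kappa_2^d$ is bounded and $q<d$, we have $|v|=o(t)$. Also $\Gamma F_0(v)=v+o(|v|)$. The leading term of $x^+$ is thus $-\delta W^2v$ if $\delta\ne0$, and $-Wv$ if $\delta=0$. With a sign $\varsigma=\pm1$ depending only on $\delta$, we get

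$$x^+=\varsigma\,\Theta(\mu)\,t^{p-1}(\sigma+i+o(1))\,x,\qquad\Theta(\mu)=c_*(\lambda')^{d+1}\big((3/2)^\beta\mu\big)^d . \tag{2.16}$$

*Step 2: turning trial steps into true steps.* Suppose trial steps are given at sufficiently small nonzero points $x^j\to0$. Assume that the corresponding points $z^j$ are distinct and that none of them is one of the starting points.

The points $x^j,z^j,v^j$ all tend to $0$. So we can choose pairwise disjoint discs about the $z^j$, each of which contains no starting point and only a finite set $S_j$ of the points $v^1,v^2,\dots$. Apply Lemma 2.2 to $z^j,b^j,S_j$, with $\varepsilon_j\le|z^j|^2$ smaller than the radius of the disc, and put

$$F=F_0+\sum_j\psi_j .$$

Then $F$ is $C^1$, it is smooth off $0$, and $F(0)=0$, $F'(0)=I$. We have

$$|b^j|\le(1+L'|x^j|^\gamma)\,N'\sqrt{1+\sigma_0^2}\;|z^j|^{-\beta}.$$

Together with (2.15) and $L'<L$, this shows that (2.14) holds on a small disc about $0$, provided each $\varepsilon_j$ is small enough.

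The map $F$ agrees with $F_0$ near each $x^j$ and at each $v^j$, and $F''(z^j)$ has the value used in the trial step. So all the trial steps are steps of (1.2) for $F$.

*Step 3: proof of (c).* Let $\beta=\beta_*$ and $N>N_*$. We can choose $L',N',\mu_0$ so that $\Theta(\mu_0)<1<\Theta(N')$. For fixed small $x$, consider the continuous function

$$(\mu,\sigma)\mapsto\varsigma x^+/x-i .$$

By (2.16), its real part has opposite signs on the sides $\sigma=\pm\sigma_0$ of the parameter rectangle. Its imaginary part has opposite signs on the sides $\mu=\mu_0$ and $\mu=N'$. By the Poincaré–Miranda theorem [9], a continuous map of a rectangle into $\mathbb R^2$ with these sign properties has a zero. Hence some trial step gives $x^+=\varsigma ix$.

Choose such a step at each of the points $\pm2^{-j},\pm i2^{-j}$, for all large $j$. Since $z=(\frac23+o(1))x$, Step 2 applies. Each of these quadruples is then an orbit of period four.

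If $\beta>\beta_*$, take the example just constructed for $(\beta_*,2N_*)$, and restrict it to a disc on which $2N_*t^{-\beta_*}\le Nt^{-\beta}$.

*Step 4: proof of (d) for $1+\gamma<\beta<\beta_*$.* Iterate the trial step with $\mu=N'$ and $\sigma=0$ from a small $x_0\ne0$. By (2.16), $|x_{n+1}|/|x_n|^p$ stays between two positive constants, and $|x_{n+1}|\le|x_n|/2$. Step 2 makes this sequence an orbit of (1.2).

*Step 5: proof of (d) for $1<\beta\le1+\gamma$.* Here we perturb the identity map. Fix a small $\varepsilon>0$, and a smooth real function $\varphi$ that is supported in $U(0,1/10)$ and equals $1$ near $0$. Given $x$ with $0<t=|x|\le1/2$, put

$$y=i\varepsilon t^\gamma x,\qquad u=x-y,\qquad z=\tfrac13(2x+y),\qquad\ell=\ell_z,$$

$$\kappa_3=\varepsilon^2t^{1+\gamma-\beta},\qquad b=\frac{\kappa_3\,y}{\ell(u)\ell(y)} .$$

Both $|\ell(u)|$ and $|\ell(y)|$ are comparable to $\varepsilon t^{1+\gamma}$, so $|b|=O(\varepsilon t^{-\beta})$.

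Add two maps to the identity. The first is $w\mapsto-\varphi((w-x)/t)\,y$, whose second derivative is $O(\varepsilon t^{\gamma-1})$. The second is a map from Lemma 2.2 for $z$ and $b$, with a sufficiently small tolerance not exceeding $t^2$. If $\varepsilon$ is small, independently of $t$, their supports are disjoint and lie in $0.6t<|w|<1.2t$, and (2.14) holds there.

For the resulting map, $F(x)=x-y$ and $F'(x)=I$. Let $\Pi w=\ell(w)y/\ell(y)$, so that $\Pi u=-\frac32y$. Then, exactly,

$$K=\kappa_3\Pi,\qquad v=\big(1+\tfrac32a(\kappa_3)\big)y,\qquad W=w_0\Pi,\quad\text{where }w_0=\kappa_3(1+a(\kappa_3)).$$

For small $\varepsilon$ we have $|v|\le t/2$, so $F(v)=v$ and

$$x^+=-(w_0+\delta w_0^2)v .$$

Thus $2|x^+|\le|v|$, and $|x^+|$ is comparable to $\varepsilon^3t^{2+2\gamma-\beta}=\varepsilon^3t^p$.

Start at $x_0=1/2$ and repeat the construction at each new iterate. Since $2|x_{n+1}|\le|v_n|\le|x_n|/2$, all the supports are disjoint and miss every $v_n$. The identity plus all these perturbations is $C^1$, satisfies (2.14), and has the required orbit. ∎

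We finally remove the invertibility of $F'(x^*)$. In the next theorem $P$ is any real polynomial, and (2.8) is not assumed. Accordingly, we now put

$$a(s)=\tfrac12s+\tfrac12s^2+s^\theta P(s),\qquad q=\max\{2,\deg a\},$$

and define $d$ by (2.1). For a real number $m\ge1$, which plays the role of a multiplicity, set

$$\zeta=1-\frac1{3m},\qquad k=\frac{m-1}m\,\zeta^{m-2},\qquad\nu=1-\frac{1+a(k)}m,$$

$$h=mk(1-\nu),\qquad\rho=\nu-(1+h+\delta h^2)\frac{\nu^m}m\quad(\text{when }\nu\ge0).$$

For $m=1$ we have $k=\nu=\rho=0$.

**Theorem 2.4.** *Let $P$ be a real polynomial, $m\ge1$ and $0\le\nu<1$. Let $F$ be continuous on $U(x^*,R)$, with $F(x^*)=0$. Let $F$ be twice differentiable, with $F'(x)$ invertible, on $U(x^*,R)\setminus\{x^*\}$. Suppose that, for $0<\|w-x^*\|\le t=\|x-x^*\|<R$,*

$$\|F'(x)^{-1}F'(w)\|\le M<\infty, \tag{2.17}$$

$$\|F'(x)^{-1}F''(x)(x-x^*)-(m-1)I\|\le\omega(t), \tag{2.18}$$

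$$\|F'(x)^{-1}F''(x)\|\le\Lambda(t). \tag{2.19}$$

*Here $\omega$ is nondecreasing with $\omega(0+)=0$, $\Lambda$ is nonincreasing, and (2.10) holds. Then there is $c>0$ such that, for all sufficiently small $t=\|x_n-x^*\|>0$, the step (1.2) is defined and*

$$\|x_{n+1}-x^*-\rho(x_n-x^*)\|\le c\,\omega(t)(1+\kappa(t))^d\,t=o(t). \tag{2.20}$$

*If $|\rho|<1$, the method converges to $x^*$ from every point of some ball about $x^*$. If $|\rho|>1$, no nonterminating orbit converges to $x^*$.*

*For $P=0$ and $|\delta|\le1$, the conditions $0\le\nu<1$ and $|\rho|<1$ hold for every $m\ge1$.*

*Proof.* Let $x^*=0$, $\Gamma=F'(x)^{-1}$ and $\omega=\omega(t)$. Put $V(s)=\Gamma F'(sx)$ for $0<s\le1$. Conditions (2.17) and (2.18) give $\|sV'(s)-(m-1)V(s)\|\le M\omega$. The mean value inequality for $s^{1-m}V(s)$, with $V(1)=I$, yields

$$\|V(s)-s^{m-1}I\|\le M\omega\,s^{m-1}\int_s^1\sigma^{-m}\,d\sigma\le M\omega\ln(1/s).$$

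Now $\Gamma F(sx)=\int_0^sV(\sigma)x\,d\sigma$. Also, by (2.17) and the continuity of $F$ at $0$, the map $\Gamma F$ is $M$-Lipschitz on the closed ball of radius $t$. Hence

$$\Big\|\Gamma F(w)-\frac{s^m}mx\Big\|\le M\omega t+M\|w-sx\|\qquad(\|w\|\le t,\ 0\le s\le1). \tag{2.21}$$

In particular $u=x/m+O(\omega t)$, and $\hat z:=z/\zeta=x+O(\omega t)$. So $t/2\le\|z\|\le t$ for small $t$.

The same estimate of the Newton correction, at the point $z$, reads $F'(z)^{-1}F(z)=z/m+O(\omega t)$. With (2.17) and (2.21) it gives

$$\Gamma F'(z)z=m\Gamma F(z)+O(\omega t)=\zeta^mx+O(\omega t).$$

Write $C=\Gamma F''(z)=\Gamma F'(z)\,F'(z)^{-1}F''(z)$. Then (2.17)–(2.19) imply

$$C(\hat z,\hat z)=mk\hat z+O(\omega t),\qquad\|C(\hat z,\cdot)\|=O(1),\qquad\|C\|\,\omega t\le M\kappa . \tag{2.22}$$

Say that a vector has *type* $(\mu,j)$ if it equals $\mu\hat z+O(\omega t(1+\kappa)^j)$, where $\mu$ is a constant. Expanding by bilinearity and using (2.22), we obtain the following rule: if $w$ and $w'$ have types $(\mu,j)$ and $(\mu',j')$, then $C(w,w')$ has type $(mk\mu\mu',\,j+j'+1)$.

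The vector $u$ has type $(1/m,0)$, so $K^ju$ has type $(k^j/m,j)$. Therefore $x-v=u+Au$ has type $(1-\nu,q)$, and $v$ has type $(\nu,q)$. Since $0\le\nu<1$, (2.10) gives $\|v\|\le t$ for small $t$. By (2.21) with $s=\nu$, the vector $\Gamma F(v)$ has type $(\nu^m/m,q)$.

Apply the rule twice more, with $W=C(x-v,\cdot)$. The vectors $W\Gamma F(v)$ and $W^2\Gamma F(v)$ have types

$$(h\nu^m/m,\ 2q+1)\qquad\text{and}\qquad(h^2\nu^m/m,\ 3q+2).$$

So $x^+$ has type $(\rho,d)$, which is (2.20). It follows that $\|x^+\|/\|x\|\to|\rho|$ as $x\to0$, and this gives the two assertions on convergence.

Now let $P=0$ and $|\delta|\le1$. From $\zeta^{m-2}\le1/\zeta$ we get $k\le3(m-1)/(3m-1)$. Hence

$$0\le a(k)\le\frac{3(m-1)(3m-2)}{(3m-1)^2}\le m-1,$$

where the last inequality holds because $9m^2-15m+7>0$. Thus $0\le\nu\le1-1/m$.

Since $1-1/m\le\zeta^3$, we also have $k\le\zeta^{m+1}\le e^{-1/3}<0.72$. With $s=1+a(k)\ge1$, we have $h=ks$ and $\nu^m\le e^{-s}$. Therefore

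$$|1+h+\delta h^2|\,\nu^m\le(1+0.72s+0.52s^2)e^{-s}\le2.24/e<1,$$

because the middle expression decreases in $s$. So $|\rho|<\nu+1/m\le1$. ∎

**Remark 2.5.** 1. Theorem 2.1 contains [1, Theorem 2.1], whether or not $P$ is commuting. Under $(\mathcal A)$ take $\omega_0=L_0t$, $\omega_1=Lt/2$, $\omega_2=Nt$ and $\Lambda=N$. Marked with a tilde, the functions used in [1] are

$$\tilde g_3=\frac{MNt}{(1-L_0t)^2},\qquad\tilde g_4=a(\tilde g_3),\qquad\tilde g_5=g_1+\frac{M\tilde g_4}{1-L_0t},$$

$$\tilde g_6=1+\tilde g_3(1+\tilde g_4)+|\delta|\tilde g_3^2(1+\tilde g_4)^2,\qquad\tilde g_7=\Big(1+\frac{M\tilde g_6}{1-L_0t}\Big)\tilde g_5,$$

with $a$ as at the beginning of this section. The error factor in [1] is $\tilde g_7$. Let $r^*$ be the radius in formula (2.11) of [1], which is the one its proof uses.

On $(0,r^*]$ we have $\tilde g_7\le1$. Since $M\geq1$, direct comparison gives

$$g_3\le\tilde g_3,\qquad g_6\le\tilde g_5\le\tfrac12,\qquad 1+g_7+|\delta|g_7^2\le\tilde g_6 .$$

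Put $Q=\tilde g_6g_6/(1-L_0t)$, so that $Q<\tilde g_7\le1$. Then

$$g\le Q\big(1+\tfrac12L_0tg_6\big)-g_6\le Q-\tfrac12g_6<\tilde g_7 .$$

Hence $r\ge r^*$ when $R\geq r^*$, and $r>r^*$ when $R>r^*$. Moreover $g=O(t^2)$, so the convergence is cubic.

2. For $P=0$ and $\gamma=1$, Theorem 2.3 gives the following orders. They are exact for $\beta>1$.

| Growth exponent of $F''$ | $\delta\ne0$ ($\beta_*=17/8$) | $\delta=0$ ($\beta_*=11/5$) |
|---|---|---|
| $0\le\beta\le1$ | $3$ | $3$ |
| $1<\beta\le2$ | $4-\beta$ | $4-\beta$ |
| $2<\beta<\beta_*$ | $18-8\beta$ | $12-5\beta$ |
| $\beta>\beta_*$ | convergence can fail | convergence can fail |

For $\delta\ne0$ the critical constant satisfies $N_*^8=2^{38}/(3^{26}|\delta|L^9)$. Newton's method converges locally and quadratically for all these problems, including those with periodic orbits.

3. Near $x^*$, the critical examples of Theorem 2.3(c) satisfy (2.17)–(2.19) with $m=1$ and with $\omega\kappa^d$ bounded. So the limit in (2.10) cannot be weakened to boundedness, either in Theorem 2.1(b) or in Theorem 2.4. We do not decide the single case $(\beta,N)=(\beta_*,N_*)$. Nor do we claim that the radius $r$ is optimal, or that (2.10) is sharp for each $m>1$.

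4. Linear convergence at multiple zeros of smooth scalar functions is classical [11]. The use of an approximate homogeneity in place of a derivative at $x^*$ is in the spirit of semismooth Newton methods [10]. Theorem 2.4 requires $F'$ to be invertible on a punctured ball. It therefore does not cover solutions lying on a hypersurface of singular points, where starlike domains replace balls already for Newton's method [8].

## 3. Numerical examples

**Example 3.1.** Take the constants used in [1, Example 3.1]:

$$L_0=L=R=1,\qquad M=\frac{e+3}4,\qquad N=\frac e4,\qquad\alpha=0,\qquad\delta=0.1 .$$

The radius reported there is $r^*=0.0313$. With the choices in Remark 2.5(1), our functions are increasing, and at $t=0.33$ we find

$$g_1\approx0.2463,\quad g_3\approx0.4171,\quad g_6\approx0.6146,\quad g_7\approx0.5404,\quad g\approx0.9713 .$$

Hence the same constants give $r>0.33$.

**Example 3.2.** For $j=2,3$ let

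$$F(\xi,\eta)=(\xi+\eta^2,\ \eta+f),\qquad f=\xi\varrho,\qquad\varrho=\sqrt{\eta^2+\xi^{2j}} .$$

The case $j=3$ is (1.3). Off the origin,

$$\nabla f=\big(\varrho+j\xi^{2j}/\varrho,\ \xi\eta/\varrho\big).$$

Each of the three terms is $O(t)$, so $F$ is $C^1$ and $F'(0)=I$. The operator $\mathcal E=\xi\partial_\xi+\eta\partial_\eta$ satisfies $0\le\mathcal E\varrho\le j\varrho$, so it multiplies each term by a bounded factor. Hence $F''(x)x=O(t)$, and (2.12) holds near $0$ with $\gamma=1$.

The derivatives $f_{\xi\xi}$ and $f_{\xi\eta}$ are bounded. The remaining one, $f_{\eta\eta}=\xi^{2j+1}/\varrho^3$, has modulus at most $\min\{|\xi|^{1-j},|\xi/\eta|\}$, and exactly $|\xi|^{1-j}$ when $\eta=0$. So $(\mathcal A_5)$ fails, while (2.13) holds with $\beta=j-1$. For every $\delta$ and every bounded commuting weight, Theorem 2.3 gives local convergence of order at least three if $j=2$, and at least two if $j=3$.

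**Example 3.3.** The Fischer–Burmeister reformulation [7] of the complementarity problem $\xi\ge0$, $\eta=e^\xi-1\ge0$, $\xi\eta=0$ is

$$F(\xi,\eta)=\big(\sqrt{\xi^2+\eta^2}-\xi-\eta,\ e^\xi-1-\eta\big)=0 .$$

Here $x^*=0$, and $F'(0)$ does not exist. On a small punctured disc, $F'$ is bounded and

$$\det F'=2-(\xi+\eta)/t+O(t)\ge2-\sqrt2-O(t),$$

so (2.17) holds. The first component of $F$ is positively homogeneous of degree one. Hence $F''(x)x=O(t)$ and $\|F''(x)\|=O(1/t)$. Theorem 2.4 applies with $m=1$ and $\omega,\kappa=O(t)$. For every polynomial $P$ and every $\delta$, the method converges at least quadratically from a ball about $0$.

**Example 3.4.** The function

$$F(x)=x^3\ln x^2+x^5-x^4,\qquad F(0)=0,$$

motivates [1] through its zero at $1$. It has another zero at $0$, where $F'(0)=0$ and $(\mathcal A_1)$ fails. Near $0$,

$$F'(x)\sim3x^2\ln x^2,\qquad\frac{xF''(x)}{F'(x)}=2+O\Big(\frac1{|\ln|x||}\Big).$$

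Thus (2.17)–(2.19) hold with $m=3$, $\omega=O(1/|\ln t|)$ and $\Lambda=O(1/t)$. For $P=0$ we get

$$k=\frac{16}{27},\qquad\nu=\frac{1114}{2187},\qquad\rho\approx0.426894-0.033515\,\delta .$$

The method converges from a neighborhood of $0$ for all $\delta\in[-17,42]$, with asymptotic ratio $|\rho|$. For $\delta\le-18$ or $\delta\ge43$, no nonterminating orbit converges to $0$.
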